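\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DP}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}_n}

\begin{document}

\title{Asymptotic Normality of Conditional Dirichlet Process Posteriors and the Tail of the Base Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we find the large sample limit of the posterior under the conditional Dirichlet process prior of Lee, Lee, Lee and Jo (2025), for a $p$-dimensional parameter defined by $k\ge p$ estimating equations. Their asymptotic normality theorem assumes a quadratic expansion and an exponential decay of the marginal likelihood. We show that the decay assumption is false already for the mean whenever the base measure has full support, and we prove asymptotic normality without either assumption. For correctly specified models, possibly over-identified and nonsmooth, the posterior converges in total variation to the efficient normal law if the tail of the base measure is $o(s^{-(p-1)/2})$, with any polynomial rate sufficing when $p=1$. For every $p\ge2$ there is a model in which this condition is necessary even for consistency. For misspecified affine models, the base measure determines the rate. A normal base measure gives a shifted normal limit at rate $n^{-1/3}$, and a Student base measure gives a posterior that does not concentrate at all.
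\end{abstract}

\section{Introduction}

The Dirichlet process $\DP_\alpha$ of Ferguson (1973) is the standard prior for an unknown distribution $F$. Given a sample of size $n$ with empirical distribution $F_n$, its posterior is $\DP_{\alpha+nF_n}$. Under this posterior, $\sqrt n(F-F_n)$ converges weakly to a Brownian bridge, and the base measure $\alpha$ leaves no trace in the limit; see Lo (1987) and Ray and van der Vaart (2021).

Lee et al.\ (2025) condition the Dirichlet process on an equation $g(F,\theta)=0$, so that the parameter $\theta$ can be given a prior of its own. We consider their construction for estimating equations. Writing $F\psi=\int\psi\,dF$, the model is
\begin{equation}\label{model}
\theta\sim\pi,\qquad F\mid\theta\sim\DP_\alpha(dF\mid F\psi_\theta=0),\qquad x_1,\dots,x_n\mid F\stackrel{i.i.d.}{\sim}F,
\end{equation}
where $\theta\in\Theta\subset\R^p$ and $\psi_\theta$ takes values in $\R^k$. They show that the marginal likelihood of $\theta$ is proportional to the ratio of the densities at $0$ of $F\psi_\theta$ under $\DP_{\alpha+nF_n}$ and under $\DP_\alpha$. Let $f_n(\theta)$ be the logarithm of this ratio.

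Their Theorem 3.4, which builds on Miller (2021), gives asymptotic normality of the posterior under three conditions. Condition (C1) is a quadratic expansion of $f_n$ around a sequence $\theta_n$ tending to the true value $\theta_0$. Condition (C2) is
\begin{equation}\label{C2}
\liminf_{n\to\infty}\ \inf_{|\theta-\theta_n|\ge\varepsilon}n^{-1}\{f_n(\theta_n)-f_n(\theta)\}>0\quad\text{for all }\varepsilon>0.
\end{equation}
Condition (C3) asks that $\pi$ be continuous and positive at $\theta_0$. The first two conditions are checked there only for quantiles, where $f_n$ is explicit.

Most asymptotic theory for Bayesian moment condition models concerns substitutes for the likelihood. Chernozhukov and Hong (2003) use the criterion of the generalized method of moments (GMM). Chib, Shin and Simoni (2018) use the exponentially tilted empirical likelihood of Schennach (2005), and obtain normal limits at rate $n^{-1/2}$ whether or not the model is correct.

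Among approaches with a prior on $F$, Kessler, Hoff and Dunson (2015) replace the marginal prior of a functional, which is the exactly identified form of the construction above. Bornn, Shephard and Solgi (2019) build priors on moment manifolds for distributions with finite support. Florens and Simoni (2021) use a constrained Gaussian process, and Walker (2024) treats conditional moment models through a prior on the conditional density. Recently, Li, Kankanala and Ro\v{c}kov\'a (2026) projected draws from $\DP_{\alpha+nF_n}$ onto an over-identified model. They prove weak convergence to the efficient normal law for twice differentiable moment functions with exponential moments under both the sampling distribution and the base measure. These results do not apply to \eqref{model}, whose posterior depends on a density at a single point, far in its tail for most $\theta$.

We obtain three results for model \eqref{model}. First, (C2) fails for the mean, and for the moment model of Lee et al.\ (2025), whenever $\alpha$ has full support (Proposition \ref{prop:C2}). Their theorem therefore cannot be applied to these models.

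Second, its conclusion holds, in probability and with the efficient covariance matrix, when (C1) and (C2) are replaced by conditions on $\psi_\theta$, the sampling distribution and the prior (Theorem \ref{thm:main}). The data need only two moments, and $\psi_\theta$ may be discontinuous. The base measure must satisfy a tail condition with exponent $(p-1)/2$, and this condition is sharp (Theorem \ref{thm:sharp}).

Third, we find the limit of the posterior in misspecified affine models (Theorem \ref{thm:mis}). If the base density decays like $\exp(-|x|^\beta/\beta)$ with $0<\beta\le2$, the posterior is asymptotically normal at rate $n^{-\beta/(2\beta+2)}$. If it is a Student density, the posterior tends to a fixed law with the same support as the prior.

Section 2 gives bounds for the density of a Dirichlet mean. Section 3 states the limit theorems, and Section 4 applies them to moments, linear regression and instrumental quantile regression. Section 5 discusses what remains open. The proofs are in the supplementary material that follows the references.

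\section{The Density of a Dirichlet Mean}

Let $\alpha=A\bar\alpha$ be a finite measure of mass $A>0$ on a Polish space $\X$. We recall the gamma representation of $\DP_\alpha$; see Ferguson (1973) and Lijoi and Regazzini (2004). Let $G=\sum_jJ_j\delta_{X_j}$, where the points $(J_j,X_j)$ form a Poisson process with intensity $t^{-1}e^{-t}dt\,\alpha(dx)$. Then $T=G(\X)$ has the Gamma$(A,1)$ distribution and is independent of $F=G/T\sim\DP_\alpha$. If $\psi:\X\to\R^k$ satisfies $\alpha\log(1+|\psi|)<\infty$, then $G|\psi|<\infty$ almost surely and
\begin{equation}\label{cf}
\E e^{it^TG\psi}=\exp\{-\alpha\log(1-it^T\psi)\}.
\end{equation}
This logarithmic moment is assumed throughout, for all functions $\psi$ and envelopes $\Psi$. The gamma process for $\alpha+nF_n$ is $G+\sum_{i\le n}E_i\delta_{x_i}$, where the $E_i$ are standard exponential, independent of each other and of $G$. The symbols $\E$ and $P$ refer to these auxiliary variables, with the data held fixed.

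To give a meaning to a density at one point, we set
\[
h(\psi,\alpha)=\liminf_{\varepsilon\downarrow0}\frac{\DP_\alpha(|F\psi|\le\varepsilon)}{\operatorname{vol}\{y:|y|\le\varepsilon\}}.
\]
This is the value at $0$ of any density of $F\psi$ that is continuous there. In general, $y\mapsto h(\psi-y,\alpha)$ is a density of the absolutely continuous part of the law of $F\psi$, by Lebesgue's differentiation theorem.

\begin{lemma}\label{lem:inv}
Suppose $\alpha\{t^T\psi\ne0\}>k$ for all $t\ne0$. Then $G\psi$ has a bounded continuous density $q$, $F\psi$ has a continuous density near $0$, and
\[
h(\psi,\alpha)=\frac{\Gamma(A)}{\Gamma(A-k)}\,q(0).
\]
If $\psi_j\to\psi$ in $\alpha$-measure and $|\psi_j|\le\Psi$, then $h(\psi_j,\alpha)\to h(\psi,\alpha)$.
\end{lemma}

Inversion formulas of this type are known. See Regazzini, Guglielmi and Di Nunno (2002) and, for the density of a scalar Dirichlet sum, Belomestny et al.\ (2023). The next lemma gives a lower bound for every $A>0$. Its hypothesis says that $0$ is interior to the convex hull of the support of $\alpha\circ\psi_\theta^{-1}$.

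\begin{lemma}\label{lem:pos}
Let $\theta\mapsto\psi_\theta$ be continuous in $\alpha$-measure on a compact set $K$, with $|\psi_\theta|\le\Psi$. If $\alpha\{t^T\psi_\theta>0\}>0$ for all $t\ne0$ and $\theta\in K$, then $\inf_Kh(\psi_\theta,\alpha)>0$.
\end{lemma}

Now fix $x_1,\dots,x_n$ such that $\Omega_n=F_n\psi\psi^T$ is nonsingular, and put
\[
v_i=(n\Omega_n)^{-1/2}\psi(x_i),\qquad \eta=\max_i|v_i|,\qquad z=\sum_iv_i,\qquad R=(n\Omega_n)^{-1/2}G\psi.
\]
Let $W=\sum_i(E_i-1)v_i$, and let $\phi$ be the standard normal density on $\R^k$.

\begin{theorem}\label{thm:dens}
Suppose $\eta^2\le1/(k+4)$. Then $W$ has a continuous density $f$, and
\begin{equation}\label{rep}
h(\psi,\alpha+nF_n)=\frac{\Gamma(A+n)}{\Gamma(A+n-k)}\det(n\Omega_n)^{-1/2}\,\ell,\qquad \ell=\E f(-z-R).
\end{equation}
With a constant $C$ that depends only on $k$ and $A$,
\begin{enumerate}
\item[(i)] $\sup|f-\phi|\le C\eta$ and $|\ell-\phi(z)|\le C\{\eta+\E\min(|R|,1)\}$;
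\item[(ii)] $f(y)\le C\exp(L^2-L|y|)$ for all $y$ and $0\le L\le1/(2\eta)$;
\item[(iii)] $\ell\le Ce^{-|z|/2}+C|z|^{-1}P(|R|>|z|/4)$ if $z\neq0$.
\end{enumerate}
\end{theorem}

The last term in (iii) accounts for the possibility that the prior part of $F$ restores an equation that the data reject. The factor $|z|^{-1}$ is what leads to the exponent $(p-1)/2$ in place of $p/2$.

\section{The Functional Condition Model}

\subsection{The posterior and condition (C2)}

Let $x_1,x_2,\dots$ be i.i.d.\ from $F_0$, and let $\psi_\theta(x)$ be jointly measurable. As in assumption A1 of Lee et al.\ (2025), we suppose $0<h(\psi_\theta,\alpha)<\infty$ on $\Theta$. The marginal posterior given by their Theorem 3.1 is
\begin{equation}\label{post}
\pi(\theta\mid\bx)\propto w(\theta)\,h(\psi_\theta,\alpha+nF_n),\qquad w(\theta)=\frac{\pi(\theta)}{h(\psi_\theta,\alpha)}.
\end{equation}
In model \eqref{model} it coincides with their modified posterior. We set $w=0$ outside $\Theta$. Write $m(\theta)=F_0\psi_\theta$ and $\Omega(\theta)=F_0\psi_\theta\psi_\theta^T$, and let $m_n$ and $\Omega_n$ be the sample versions.

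\begin{enumerate}
\item[(D1)] $|\psi_\theta|\le\Psi$ with $F_0\Psi^2<\infty$, the eigenvalues of $\Omega(\theta)$ are bounded away from $0$, and $\sup_\Theta(|m_n-m|+\|\Omega_n-\Omega\|)\to0$ in probability.
\end{enumerate}

\begin{proposition}\label{prop:C2}
Suppose (D1) holds and $h(\psi_\theta,\alpha)$ is bounded away from $0$ near $\theta_0$. Suppose that for some $\theta_1\ne\theta_0$ all the points $-s\,m(\theta_1)$, $s>0$, are interior to the convex hull of the support of $\alpha\circ\psi_{\theta_1}^{-1}$. Then, with probability one, \eqref{C2} fails for every sequence $\theta_n\to\theta_0$.
\end{proposition}

It is enough that (D1) hold on a subset of $\Theta$ containing $\theta_1$ and a neighborhood of $\theta_0$. For the mean, $\psi_\theta(x)=x-\theta$, every $\theta_1\neq\theta_0$ qualifies when $\alpha$ has full support and $F_0$ has a nonsingular covariance matrix.

\subsection{Limit of the posterior when the model is correct}

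We add the following conditions.
\begin{enumerate}
\item[(D2)] The point $\theta_0$ is interior to $\Theta$, $m(\theta_0)=0$, and $\inf_{|\theta-\theta_0|>\varepsilon}|m(\theta)|>0$ for all $\varepsilon>0$. The map $m$ has a derivative $D$ of rank $p$ at $\theta_0$. The coordinates of $\psi_\theta$, for $\theta$ near $\theta_0$, form an $F_0$-Donsker class, and $F_0|\psi_\theta-\psi_{\theta_0}|^2\to0$ as $\theta\to\theta_0$.
\item[(D3)] The function $w$ is integrable, and $\theta_0$ is a Lebesgue point of $w$ with $w(\theta_0)>0$.
\item[(D4)] $\alpha(\Psi>s)=o(s^{-r})$ as $s\to\infty$, where $r=(p-1)/2$ if $p\ge2$, and $r$ is some positive number if $p=1$.
\end{enumerate}

Conditions (D1) and (D2) do not involve the prior. They are of the kind used for nonsmooth GMM estimators by Pakes and Pollard (1989).

Condition (D3) takes the place of (C3). It follows from (C3) if $\Theta$ is compact, the hypotheses of Lemma \ref{lem:pos} hold on $\Theta$, and $\psi_{\theta_0}$ satisfies the hypothesis of Lemma \ref{lem:inv}. Indeed, $w\le C\pi$ by Lemma \ref{lem:pos}, and $w$ is continuous at $\theta_0$ by Lemma \ref{lem:inv}. Without the last hypothesis, and so for any $A>0$, (D3) still holds at $\pi$-almost every $\theta_0$.

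Condition (D4) involves the number of parameters but not the number of equations.

Put $\Omega_0=\Omega(\theta_0)$ and
\[
H_0=D^T\Omega_0^{-1}D,\qquad\theta_n=\theta_0-H_0^{-1}D^T\Omega_0^{-1}m_n(\theta_0).
\]

\begin{theorem}[asymptotic normality]\label{thm:main}
Suppose (D1)--(D4) hold. Then \eqref{post} is proper with probability tending to one, and the posterior density $q_n$ of $\sqrt n(\theta-\theta_n)$ satisfies
\begin{equation}\label{bvm}
\int_{\R^p}|q_n(u)-\N(u\mid0,H_0^{-1})|\,du\to0\quad\text{in probability}.
\end{equation}
\end{theorem}

The matrix $H_0^{-1}$ is the efficiency bound of Chamberlain (1987), and $\sqrt n(\theta_n-\theta_0)$ converges in law to $\N(0,H_0^{-1})$. Equal-tailed credible intervals are therefore asymptotically exact confidence intervals of efficient length.

We next show that (D4) cannot be weakened. Let $k=p\ge2$, $F_0=\N(0,I_p)$, and let $\pi$ be uniform on $\Theta=\{|\theta|\le2\}$. Let $e_1$ be the first coordinate vector. Take a smooth $\chi:\R^p\to[0,1]$ with $\chi=1$ on $O=\{|\theta-e_1|<1/4\}$ and $\chi=0$ on $\{|\theta-e_1|\ge1/2\}$, and set
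\begin{equation}\label{ex}
\psi_\theta(x)=x-\theta-\chi(\theta)(e_1-\theta),\qquad\bar\alpha=Q\otimes\N(0,I_{p-1}),\qquad A>p.
\end{equation}
Here $Q$ is any symmetric law on $\R$ with a positive density. The true value is $\theta_0=0$, and we take $\Psi(x)=|x|+2$.

\begin{theorem}[sharpness]\label{thm:sharp}
Model \eqref{ex} satisfies (D1)--(D3), and the following are equivalent:
\begin{enumerate}
\item[(i)] (D4) holds, that is, $s^{(p-1)/2}Q(s,\infty)\to0$;
\item[(ii)] \eqref{bvm} holds;
\item[(iii)] $\pi(|\theta|<\varepsilon\mid\bx)\to1$ in probability for all $\varepsilon>0$.
\end{enumerate}
If $s^{(p-1)/2}Q(s,\infty)\to\infty$, then $\pi(|\theta|<1/2\mid\bx)\to0$ in probability.
\end{theorem}

Thus a Student law $Q$ with $d$ degrees of freedom gives consistency exactly when $d>(p-1)/2$. A Cauchy law fails as soon as $p\ge3$. The proof also shows that, for $d<(p-1)/2$, the posterior is inconsistent in the ordinary mean model for a prior that satisfies (C3) and has an integrable pole at $e_1$.

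\subsection{Limit of the posterior when the model is misspecified}

When $k>p$, the equation $m(\theta)=0$ need not have a solution. The prior part of $F$ then has to restore the equation at every $\theta$, and the form of the base measure matters. We assume the following.
\begin{enumerate}
\item[(M1)] $\Theta$ is compact, $\X=\R^l$, and $\psi_\theta(x)=B(\theta)x-\mu(\theta)$, with $B$ and $\mu$ continuous and $B(\theta)$ of rank $k$. The law $F_0$ has finite third moments and a nonsingular covariance matrix, and $m(\theta)\ne0$ on $\Theta$.
\item[(M2)] For a continuous function $a$, the vector $\psi_\theta-a(\theta)$ has under $\bar\alpha$ a fixed density $g$. Either $g(y)\propto(1+|y|^2)^{-(k+d)/2}$ with $d>0$ (Student case), or $g(y)\propto\exp(-|y|^\beta/\beta)$ with $0<\beta\le2$ (exponential power case).
\end{enumerate}

Multiplying $\psi_\theta$ by a nonsingular matrix that depends on $\theta$ changes both densities in \eqref{post} by the same factor. Hence (M2) covers every normal or multivariate Student base measure: if its scatter matrix is $\Sigma$, we standardize $\psi_\theta$ by a multiple of $\{B(\theta)\Sigma B(\theta)^T\}^{-1/2}$. After this step, $|m(\theta)|^2$ is a GMM criterion whose weight matrix comes from the base measure.

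In the exponential power case, put
\[
\gamma=\frac{\beta}{\beta+1},\qquad U=\frac{|m|^\gamma}{\gamma},\qquad b=\frac12|m|^{2\gamma-4}m^T\Omega m-|m|^{2\gamma-2}a^Tm.
\]
\begin{enumerate}
\item[(M3)] The function $U$ has a unique minimizer $\theta_*$, interior to $\Theta$. The functions $B$, $\mu$ and $a$ are $C^2$ near $\theta_*$, and $H_*=\nabla^2U(\theta_*)$ is positive definite. The prior density is continuous and positive at $\theta_*$.
\end{enumerate}

\begin{theorem}[misspecified models]\label{thm:mis}
Suppose (M1) and (M2) hold, and let $A>0$ be arbitrary. The following hold with probability one.
\begin{enumerate}
\item[(i)] In the Student case, the posterior converges in total variation to the law with density proportional to $w(\theta)|m(\theta)|^{-k-d}$.
\item[(ii)] In the exponential power case, under (M3), the posterior law of $n^{\gamma/2}(\theta-\theta_*)$ converges in total variation to
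\[
\N(0,H_*^{-1})\quad\text{if }\beta<2,\qquad\qquad\N\big(H_*^{-1}\nabla b(\theta_*),\,H_*^{-1}\big)\quad\text{if }\beta=2.
\]
\end{enumerate}
\end{theorem}

For a normal base measure, $\gamma/2=1/3$. The posterior is then wider by a factor of order $n^{1/6}$ than in a correct model, and it has a deterministic shift of the same order as its spread. The limit in (ii) does not depend on $A$, so a small prior mass does not remove the influence of the base measure.

\section{Applications}

\subsection{Moments and linear regression}

The basic model of Lee et al.\ (2025) conditions on $g^*(F)=\theta$. Its posterior is the law of $g^*(F)$ under $\DP_{\alpha+nF_n}$, reweighted by $w=\pi/h_0$, where $h_0$ is the density of $g^*(F)$ under $\DP_\alpha$. In this model, (D4) can be dropped if $w$ is bounded.

\begin{corollary}\label{cor:basic}
Let $g^*(F)=\Phi(F\xi)$, where $\xi:\X\to\R^k$ has a nonsingular covariance matrix $V$ under $F_0$. Suppose $\Phi$ is measurable, and $C^1$ near $F_0\xi$ with derivative $\dot\Phi$ of rank $p$ at that point. Suppose $w$ is bounded and $\theta_0=g^*(F_0)$ is a Lebesgue point of $w$ with $w(\theta_0)>0$. Then \eqref{bvm} holds with $\theta_n=g^*(F_n)$ and $H_0^{-1}=\dot\Phi V\dot\Phi^T$.
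\end{corollary}

Let $\alpha$ have full support, and let $\pi$ be bounded with compact support in the open parameter set. For the mean, standard deviation, skewness and kurtosis, take $\xi(x)=(x,x^2,x^3,x^4)$. Then $\Phi$ is a diffeomorphism on the interior of the moment space. Lemma \ref{lem:pos}, applied to the family $\xi-y$, shows that $w$ is bounded. So the corollary applies for $\pi$-almost every $\theta_0$, provided $F_0$ has eight moments and at least five support points. If $\alpha$ is nonatomic and $A>4$, it applies at every $\theta_0$ satisfying (C3).

Condition (C2) is false in this model. The Jacobian of $\Phi$ cancels in $f_n$, and raising the fourth moment keeps a point in the interior of the moment space. Hence Proposition \ref{prop:C2} applies to any $\theta_1$ that differs from $\theta_0$ only by a larger kurtosis.

For the regression of $Y$ on $X\in\R^p$, let $\xi$ list the distinct entries of $XX^T$ and $XY$, and let $\Phi(S,c)=S^{-1}c$. By Lemma \ref{lem:pos}, the prior law of $F\xi$ dominates a multiple of Lebesgue measure on each compact set of pairs $(S,c)$ with $S$ positive definite. The substitution $c=S\theta$ shows that $h_0$ is essentially bounded below on compact sets. So $w$ is again bounded, and the corollary applies for $\pi$-almost every $\theta_0$ when $V$ is nonsingular.

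\subsection{Instrumental quantile regression}

Lee et al.\ (2025) name quantile and instrumental regression as directions for further work. Let $x=(Y,X,Z)$, with regressors $X\in\R^p$ and instruments $Z\in\R^k$, and let
\[
\psi_\theta(x)=Z\{\tau-I(Y\le X^T\theta)\},\qquad0<\tau<1,
\]
for $\theta$ in a compact set. Under $F_0$, suppose that $X$ and $Z$ have second moments, that $F_0ZZ^T$ is nonsingular, and that $Y$ has a bounded conditional density $f_0(y\mid X,Z)$, continuous in $y$. Suppose that the only zero $\theta_0$ of $m$ is interior and that $D=-F_0\{f_0(X^T\theta_0\mid X,Z)ZX^T\}$ has rank $p$. Half-spaces form a Vapnik--Chervonenkis class and $\Omega(\theta)\ge\min(\tau,1-\tau)^2F_0ZZ^T$, so (D1) and (D2) hold with $\Psi=|Z|$.

Under $\bar\alpha$, let $Y$ have a positive conditional density, and let $t^TZ\ne0$ almost surely for each $t\ne0$. If $A>k$, Lemmas \ref{lem:inv} and \ref{lem:pos} reduce (D3) to (C3). Thus \eqref{bvm} holds for every prior satisfying (C3), provided $\alpha(|Z|>s)$ satisfies (D4).

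\section{Discussion}

Under a conditional Dirichlet process, one remote atom of $F$ can restore a false estimating equation at a subexponential cost. This is why (C2) fails. In a correct model the effect is negligible under (D4), and the posterior is efficient. In a misspecified model it determines the limit and the rate.

Our theorems do not cover every model allowed by the abstract statement of Lee et al.\ (2025). Functionals that are nonlinear in $F$ are treated only in Corollary \ref{cor:basic}, and transformations of the data that depend on $\theta$ are not treated. On a noncompact parameter space, (D3) restricts the tails of $\pi$. The misspecified limit for general estimating functions, and for base measures lighter than normal, remains open.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary Material\end{center}

The letters $c$ and $C$ denote positive constants that may change from line to line.

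\section{Proofs of Lemmas \ref{lem:inv} and \ref{lem:pos} and Theorem \ref{thm:dens}}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
For each unit vector $u$ there are $\delta,L>0$ with $\alpha\{|u^T\psi|>3\delta,\,|\psi|\le L\}>k$. On this set, $|\tilde u^T\psi|>2\delta$ whenever $|\tilde u-u|<\delta/L$. By compactness of the sphere, there are $\delta>0$ and $k_2>k_1>k$ such that $\alpha\{|u^T\psi|>2\delta\}\ge k_2$ for all unit $u$. If $\alpha\{|\tilde\psi-\psi|>\delta\}\le k_2-k_1$, then $\alpha\{|u^T\tilde\psi|>\delta\}\ge k_1$, and \eqref{cf} gives
\[
|\E e^{it^TG\tilde\psi}|\le(1+\delta^2|t|^2)^{-k_1/2}.
\]
The right side is integrable. So these vectors $G\tilde\psi$ have continuous densities $q_{\tilde\psi}$ with a common bound. Dominated convergence in \eqref{cf} and in the inversion formula shows that $q_{\psi_j}(0)\to q_\psi(0)$, and that $y\mapsto q_{\psi-y}(0)$ is continuous on $|y|<\delta$.

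Let $g$ be continuous with compact support in this ball, and let $\phi_\varepsilon$ be the $\N(0,\varepsilon^2I)$ density. Since $G(\psi-y)=T(F\psi-y)$,
\[
\int g(y)\,\E\phi_\varepsilon\{G(\psi-y)\}\,dy=\E\{T^{-k}(g*\phi_{\varepsilon/T})(F\psi)\}.
\]
We have $A>k$, so $\E T^{-k}=\Gamma(A-k)/\Gamma(A)<\infty$. Letting $\varepsilon\to0$ and using independence, we get $\int g(y)q_{\psi-y}(0)\,dy=\E T^{-k}\,\E g(F\psi)$. Thus $q_{\psi-y}(0)/\E T^{-k}$ is a density of $F\psi$ on the ball. The same formula applies to $\psi_j$ for large $j$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pos}]
Suppose $h(\psi_{\theta_j},\alpha)\to0$. Passing to a subsequence, we may assume $\theta_j\to\theta\in K$ and $\psi_{\theta_j}\to\psi_\theta$ $\alpha$-almost everywhere.

Call $(a_1,\dots,a_L)\in(\R^k)^L$ good if, for every unit $t$, at least $k+1$ of the numbers $t^Ta_i$ are positive. The good tuples form an open set. The sets $\{t:t^Ta>0\}$, with $a$ in the support of $\alpha\circ\psi_\theta^{-1}$, cover the unit sphere. Taking a finite subcover and repeating each point $k+1$ times gives a good tuple of support points. Hence the set $\mathcal Y$ of $y\in\X^L$ for which $(\psi_\theta(y_i))_i$ is good and $\psi_{\theta_j}(y_i)\to\psi_\theta(y_i)$ for all $i$ has positive $\alpha^{\otimes L}$-measure.

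Fix $y\in\mathcal Y$ and put $\alpha_y=\alpha+\sum_i\delta_{y_i}$. The vector $\sum_iE_i\psi_\theta(y_i)$ has a bounded continuous density $f_y$ by Lemma \ref{lem:inv}. Its law is log-concave with support $\R^k$, so $f_y>0$ everywhere. Lemma \ref{lem:inv}, applied to $\alpha_y$, gives
\[
h(\psi_{\theta_j},\alpha_y)\to h(\psi_\theta,\alpha_y)=\frac{\Gamma(A+L)}{\Gamma(A+L-k)}\,\E f_y(-G\psi_\theta)>0.
\]
By conjugacy, $\DP_\alpha$ is the mixture of the laws $\DP_{\alpha_y}$ over the P\'olya urn distribution of $y$. That distribution dominates $\{\Gamma(A)/\Gamma(A+L)\}\,\alpha^{\otimes L}$. Fatou's lemma, first in the definition of $h$ and then in $j$, yields
\[
\liminf_jh(\psi_{\theta_j},\alpha)\ge c\int_{\mathcal Y}h(\psi_\theta,\alpha_y)\,\alpha^{\otimes L}(dy)>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dens}]
We have $\sum_iv_iv_i^T=I$. The cumulant generating function of $W$ is
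\begin{equation}\label{kappa}
\kappa(\lambda)=\sum_i\{-\log(1-\lambda^Tv_i)-\lambda^Tv_i\}.
\end{equation}
Let $\lambda$ be real with $\eta|\lambda|\le1/2$. Then $\kappa(\lambda)\le|\lambda|^2$, and
\begin{align*}
|e^{\kappa(\lambda+it)-\kappa(\lambda)}|&\le\prod_j\Big\{1+\frac{(t^Tv_j)^2}4\Big\}^{-1/2}\le\Big(1+\frac{\eta^2|t|^2}4\Big)^{-1/(2\eta^2)}\\
&\le\Big\{1+\frac{|t|^2}{4(k+4)}\Big\}^{-(k+4)/2}=:\omega(t).
\end{align*}
The second inequality uses the concavity of $\log(1+x)$ on $[0,\eta^2|t|^2/4]$. The third holds because $(1+x/N)^N$ increases with $N$. Since $\omega$ is integrable, $f$ exists and is continuous, and Fourier inversion of $e^{\lambda^Ty}f(y)$ gives $f(y)\le Ce^{|\lambda|^2-\lambda^Ty}$. Taking $\lambda$ of length $L$ in the direction of $y$ proves (ii).

Next, $|\kappa(it)+|t|^2/2|\le\eta|t|^3/3$ and $e^{-|t|^2/2}\le\omega(t)$. The inequality $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ gives
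\[
\sup|f-\phi|\le C\eta\int|t|^3\omega(t)\,dt\le C\eta.
\]
The rest of (i) follows because $\phi$ is bounded and Lipschitz.

For $t\ne0$, at least $\eta^{-2}>k$ of the numbers $t^Tv_i$ are nonzero. So Lemma \ref{lem:inv} applies to $\alpha+nF_n$. Since $G\psi+\sum_iE_i\psi(x_i)=(n\Omega_n)^{1/2}(R+z+W)$, it gives \eqref{rep}.

For (iii), write $|R|=T\rho$ with $\rho$ independent of $T$. For $t>0$,
\[
P(T>t/2)\ge\frac{e^{-t}}{\Gamma(A)}\int_{t/2}^tx^{A-1}dx=\frac{1-2^{-A}}{A}\cdot\frac{t^Ae^{-t}}{\Gamma(A)}.
\]
Conditioning on $\rho$, we see that $|R|$ has on $(0,\infty)$ the density
\[
\frac1s\,\E\Big\{\frac{(s/\rho)^Ae^{-s/\rho}}{\Gamma(A)};\ \rho>0\Big\}\le\frac Cs\,P(|R|>s/2).
\]
By (ii) with $L=1$, we have $f(-z-R)\le C\exp\{-\big||R|-|z|\big|\}$. The event $|R|\le|z|/2$ gives the first term in (iii). Integrating against the density bound over $s>|z|/2$ gives the second.
\end{proof}

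\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:basic}}

We write $z(\theta)$, $\eta(\theta)$, $R(\theta)$ and $\ell(\theta)$ for the quantities of Section 2 with $\psi=\psi_\theta$. Under (D1), $\max_{i\le n}\Psi(x_i)=o(\sqrt n)$ almost surely. Hence $\sup_\Theta\eta\to0$ in probability and, with probability tending to one,
\begin{equation}\label{good}
cI\le\Omega_n(\theta)\le CI,\qquad|R(\theta)|\le\frac{C\,G\Psi}{\sqrt n},\qquad\ell(\theta)\le C\qquad\text{for all }\theta.
\end{equation}

\begin{lemma}\label{lem:tail}
If $r>0$ and $\alpha(\Psi>s)=o(s^{-r})$, then $P(G\Psi>s)=o(s^{-r})$.
\end{lemma}

\begin{proof}
For $g\ge0$ and $q>0$, we have $\E(Gg)^q\le C_q\,\alpha g^q$. If $q\le1$, this follows from $(Gg)^q\le\sum_jJ_j^qg(X_j)^q$. If $q>1$, it follows from $(Gg)^q\le T^qFg^q$. Split $\Psi$ at the level $s$ and apply Markov's inequality to each part:
\[
P(G\Psi>s)\le Cs^{-2r}\int_{\Psi\le s}\Psi^{2r}d\alpha+Cs^{-r/2}\int_{\Psi>s}\Psi^{r/2}d\alpha.
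\]
Integration by parts shows that the two integrals are $o(s^r)$ and $o(s^{-r/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta=\theta_0+u/\sqrt n$ and $\Delta_n=\sqrt n\,m_n(\theta_0)$, which is bounded in probability. By \eqref{rep}, the posterior density of $u$ is proportional to
\[
g_n(u)=w(\theta)\det\Omega_n(\theta)^{-1/2}\ell(\theta),
\]
which is integrable when \eqref{good} holds. Let $g_n^0(u)=w(\theta_0)\N(\Delta_n+Du\mid0,\Omega_0)$. Completing the square shows that $g_n^0$ is proportional to $\N(u\mid\sqrt n(\theta_n-\theta_0),H_0^{-1})$ and that $\int g_n^0\ge c\exp(-\Delta_n^T\Omega_0^{-1}\Delta_n/2)$. So it suffices to prove that $\int|g_n-g_n^0|\to0$ in probability.

First, fix $M$ and consider $|u|\le M$. By (D1), (D2) and the asymptotic equicontinuity of the empirical process, $\Omega_n(\theta)\to\Omega_0$ and $\sqrt n\,m_n(\theta)-\Delta_n-Du\to0$, uniformly and in probability. Theorem \ref{thm:dens}(i) and \eqref{good} give
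\[
\sup_{|u|\le M}\big|\det\Omega_n(\theta)^{-1/2}\ell(\theta)-\N(\Delta_n+Du\mid0,\Omega_0)\big|\to0
\]
in probability. By (D3), $\int_{|u|\le M}|w(\theta)-w(\theta_0)|\,du\to0$. Therefore $\int_{|u|\le M}|g_n-g_n^0|\to0$ in probability.

Next, consider $|u|>M$. The integral of $g_n^0$ over this set is small for large $M$, because $\Delta_n$ is bounded in probability. It remains to show the same for $g_n$.

Put $\delta(\theta)=\min(|\theta-\theta_0|,1)$. By (D2), $|m(\theta)|\ge c\,\delta(\theta)$ on $\Theta$. On the neighborhood in (D2), $\sqrt n\sup|m_n-m|$ is bounded in probability. Outside it, $|m|$ is bounded below and $\sup|m_n-m|\to0$ in probability. So there is $c>0$ with the following property. For every $\varepsilon>0$ and all large $M\ge1$ and $n$, with probability at least $1-\varepsilon$, \eqref{good} holds and
\[
|z(\theta)|\ge c\sqrt n\,\delta(\theta)\qquad\text{whenever }|u|>M.
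\]
On this event, Theorem \ref{thm:dens}(iii) gives
\[
\ell(\theta)\le Ce^{-c\sqrt n\delta}+\frac{C}{\sqrt n\,\delta}P(G\Psi>cn\delta)\le Ce^{-c\sqrt n\delta}+\varepsilon_nn^{-1/2-r}\delta^{-1-r}.
\]
Here $\varepsilon_n\to0$ does not depend on $\theta$, by Lemma \ref{lem:tail} and because $n\delta\ge\sqrt n$.

By (D3), $\int_{|\theta-\theta_0|\le s}w\le Cs^p$ for all $s>0$. Integrating over level sets, we obtain
\[
\int\zeta(|\theta-\theta_0|)\,w(\theta)\,d\theta\le C\int_{\R^p}\zeta(|y|)\,dy
\]
for every nonincreasing $\zeta\ge0$. We use this where $|\theta-\theta_0|\le1$, and $\int w<\infty$ elsewhere. The result is
\begin{align*}
\int_{|u|>M}g_n\le{}&C\int_{\R^p}e^{-c\max(|u|,M)}du+Cn^{p/2}e^{-c\sqrt n}\\
&+C\varepsilon_nn^{(p-1)/2-r}\Big\{1+\int_{|y|\le1}\max(|y|,n^{-1/2})^{-1-r}dy\Big\}.
\end{align*}
The first term tends to $0$ as $M\to\infty$, and the second as $n\to\infty$. If $p\ge2$, then $1+r=(p+1)/2<p$, so the last integral is bounded and the third term is $O(\varepsilon_n)$. If $p=1$, the last integral is $O(n^{r/2})$ and the third term is $o(n^{-r/2})$. This proves the theorem.
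\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:basic}]
Apply Theorem \ref{thm:dens} to $\psi=\xi-F_n\xi-u/\sqrt n$. Then $z=-\Omega_n^{-1/2}u$. Almost surely and locally uniformly in $u$, we have $\Omega_n\to V$, $\eta\to0$ and $\E\min(|R|,1)\to0$. Also, $\Gamma(A+n)/\Gamma(A+n-k)\sim n^k$. So under $\DP_{\alpha+nF_n}$ the density of $\sqrt n(F\xi-F_n\xi)$ converges locally uniformly to that of $\N(0,V)$.

Append $k-p$ linear coordinates to $\Phi$ to obtain a local diffeomorphism $\tilde\Phi$ at $F_0\xi$. By a change of variables and Scheff\'e's lemma, $\sqrt n\{\tilde\Phi(F\xi)-\tilde\Phi(F_n\xi)\}$ converges in total variation to the corresponding normal law. Its first $p$ coordinates then converge in total variation to $\N(0,\dot\Phi V\dot\Phi^T)$.

Finally, $\sqrt n(\theta_n-\theta_0)$ is bounded in probability. Hence $w(\theta_n+u/\sqrt n)\to w(\theta_0)>0$ in $L^1$ on bounded sets of $u$, in probability. As $w$ is bounded, reweighting by $w$ does not change the limit.
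\end{proof}

\section{Proofs of Proposition \ref{prop:C2} and Theorem \ref{thm:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:C2}]
By \eqref{rep} and \eqref{good}, there is a neighborhood $N_0$ of $\theta_0$ such that $\sup_{N_0}f_n\le C\log n$ with probability tending to one.

Fix $s>0$ and write $G\psi_{\theta_1}=TY$, with $Y$ independent of $T$. By Lemma \ref{lem:pos}, applied to the family $\psi_{\theta_1}-y$, the law of $Y$ dominates a multiple of Lebesgue measure on a ball around $-s\,m(\theta_1)$. For $n/s\le T\le n/s+1$, the inequality $|z+R|\le1$ holds at $\theta_1$ whenever $Y$ is within $c_sn^{-1/2}$ of $-n\,m_n(\theta_1)/T$. This point tends to $-s\,m(\theta_1)$ in probability, uniformly in such $T$. By Theorem \ref{thm:dens}(i), $f\ge c$ on the unit ball when $\eta$ is small. So, with probability tending to one,
\[
\ell(\theta_1)\ge c_sn^{-k/2}P(n/s\le T\le n/s+1)\ge e^{-2n/s}.
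\]
Since $s$ is arbitrary, the positive part of $n^{-1}\{\sup_{N_0}f_n-f_n(\theta_1)\}$ tends to $0$ in probability. It therefore tends to $0$ almost surely along a subsequence. This contradicts \eqref{C2} with $\varepsilon=|\theta_1-\theta_0|/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The map $\theta\mapsto\theta+\chi(\theta)(e_1-\theta)$ sends the ball $\{|\theta-e_1|<1/2\}$ into itself and is the identity elsewhere. So it vanishes only at $0$, and (D1) and (D2) hold. By Lemmas \ref{lem:inv} and \ref{lem:pos}, $w$ is continuous and positive on $\Theta$, which gives (D3). Theorem \ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii).

For the remaining claims, we compare the masses that the right side of \eqref{post} gives to $O$ and to $\{|\theta|<1/2\}$. On the latter set $\psi_\theta=x-\theta$, so $h(\psi_\theta,\alpha+nF_n)$ integrates to at most $1$. Its mass is thus at most $\sup w$.

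On $O$ we have $\psi_\theta=\psi:=x-e_1$. Write $x=(x^{(1)},x')$ and define
\[
\mathcal B_n=\{(t,x):x^{(1)}>n+1,\ |x'|\le1,\ n-\sqrt n\le t(x^{(1)}-1)\le n\}.
\]
Here $t\le1$, so the expected number of points $(J_j,X_j)$ in $\mathcal B_n$ lies between two constant multiples of $n^{-1/2}Q(n+1,\infty)$. Let $\mathcal E_n$ be the event that $\mathcal B_n$ contains exactly one point and that $\sum J_j|\psi(X_j)|\le\sqrt n$, where the sum is over the points outside $\mathcal B_n$. These two requirements are independent, and the second has probability at least $P(G|\psi|\le\sqrt n)\to1$. Hence
\[
P(\mathcal E_n)\ge cn^{-1/2}Q(n+1,\infty).
\]
On $\mathcal E_n$ we have $|G\psi-ne_1|\le3\sqrt n$, so $|z+R|\le C(3+\sqrt n|\bar x_n|)$, where $\bar x_n$ is the sample mean. This bound is tight as a sequence of random variables. By Theorem \ref{thm:dens}(i), $\ell\ge c_nP(\mathcal E_n)$ with $c_n$ bounded away from $0$ in probability. Now \eqref{rep} gives
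\[
\frac{\pi(O\mid\bx)}{\pi(|\theta|<1/2\mid\bx)}\ge c\,c_n\,n^{(p-1)/2}Q(n+1,\infty).
\]
If (i) fails, the right side is bounded away from $0$ in probability along a subsequence, so (iii) fails. The last assertion of the theorem follows from the same inequality.

For the remark after the theorem, take $\psi_\theta=x-\theta$ and $\pi(\theta)\propto|\theta-e_1|^{\varepsilon-p}$ on $\Theta$. For $|\theta-e_1|\le n^{-1/2}$, the vector $n\,m_n(\theta)+G\psi_\theta$ differs from its value at $e_1$ by at most $\sqrt n+T/\sqrt n$. We add to $\mathcal E_n$ the requirement that the jumps outside $\mathcal B_n$ sum to at most $n$, which has probability tending to one. The lower bound for $\ell$ then holds on this ball, whose prior mass is of order $n^{-\varepsilon/2}$. If $Q$ is Student with $d<(p-1-\varepsilon)/2$, the posterior odds of the ball against $\{|\theta|<1/2\}$ tend to infinity.
\end{proof}

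\section{Proof of Theorem \ref{thm:mis}}

Under (M2), $G\psi_\theta$ is distributed as $Y=\sum_jy_j$, where $y_j=J_j(a+Z_j)$, $a=a(\theta)$, and the $Z_j$ are i.i.d.\ with density $g$. Put $M=\max_j|y_j|$. The next lemma is a multivariate, local form of the principle that a subexponential infinitely divisible law has the tail of its L\'evy measure (Embrechts, Goldie and Veraverbeke 1979). We prove the version we need.

\begin{lemma}\label{lem:jump}
The measure $P(Y\in\cdot\,,\,M>1)$ has a density $\tilde q$. Uniformly for $a$ in a bounded set, $\tilde q$ and $\E(e^{|Y|};M\le1)$ are bounded and, as $|s|\to\infty$,
\begin{align}
\tilde q(s)&=\{c_0+o(1)\}\,|s|^{-k-d}\label{qs}
\end{align}
in the Student case, and
\begin{align}
\tilde q(s)&=\{c_0(a,s/|s|)+o(1)\}\,|s|^{-\gamma(k+1/2)}\exp\{-|s|^\gamma/\gamma+|s|^{2\gamma-2}a^Ts\}\label{qe}
\end{align}
in the exponential power case. Here $c_0$ is a positive constant in \eqref{qs} and a positive continuous function in \eqref{qe}.
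\end{lemma}

\begin{proof}
The $y_j$ form a Poisson process with intensity
\[
\nu(s)=A\int_0^\infty t^{-1-k}e^{-t}g(s/t-a)\,dt,
\]
which is positive and continuous in $(s,a)$ for $s\ne0$. We first show that $\nu$ has the stated asymptotics.

In the Student case, $\nu(s)=c\int t^{d-1}e^{-t}(t^2+|s-ta|^2)^{-(k+d)/2}dt$. Since $t^2+|s-ta|^2\ge|s|^2/(1+|a|^2)$, dominated convergence gives \eqref{qs} for $\nu$.

In the exponential power case, put $\sigma=s/|s|$, $N=|s|^\gamma$ and $\epsilon=|s|^{\gamma-1}a$. The substitution $t=Ny$ gives
\[
\nu(s)=cN^{-k}\int_0^\infty y^{-1-k}e^{-N\Lambda(y,\epsilon)}dy,\qquad\Lambda(y,\epsilon)=y+|\sigma/y-\epsilon|^\beta/\beta.
\]
The function $\Lambda(\cdot,0)$ has its unique minimum $1/\gamma$ at $y=1$, with second derivative $\beta+1$. Moreover, $\Lambda$ is smooth near $(1,0)$ and $\nabla_\epsilon\Lambda(1,0)=-\sigma$. By the implicit function theorem, for small $\epsilon$ its minimum near $y=1$ is
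\[
1/\gamma-\sigma^T\epsilon+\epsilon^TK_\sigma\epsilon+O(|\epsilon|^3),
\]
with $K_\sigma$ continuous in $\sigma$. Outside a fixed neighborhood of $y=1$, we have $\Lambda\ge1/\gamma+c$ for small $\epsilon$, and $\int y^{-1-k}e^{-\Lambda}dy$ is bounded. Laplace's method therefore applies uniformly and contributes a factor $\{c+o(1)\}N^{-1/2}$. We have $N|\epsilon|^3\to0$ and $N\epsilon^TK_\sigma\epsilon=|s|^{3\gamma-2}a^TK_\sigma a$. As $\gamma\le2/3$, this gives \eqref{qe} for $\nu$.

We now pass from $\nu$ to $\tilde q$. The Mecke formula (Last and Penrose 2017, Chapter 4) states that a Poisson process $\Pi$ with intensity $\nu$ satisfies $\E\sum_{y\in\Pi}H(y,\Pi\setminus\{y\})=\int\E H(y,\Pi)\,\nu(y)\,dy$ for $H\ge0$. Using it to single out the point of largest norm, we find
\[
\tilde q(s)=\E\{\nu(s-Y);\ |s-Y|>\max(M,1)\}.
\]
In particular, $\tilde q$ is bounded.

Let $\bar a$ bound $|a|$, and put $\bar y_j=J_j(\bar a+|Z_j|)$ and $\Xi=\sum_j\min(\bar y_j,1)$. Since $g$ has a logarithmic moment, $\Xi$ has a finite mean. As a Poisson sum of bounded terms, it then has all exponential moments. On $\{M\le1\}$ we have $|Y|\le\Xi$, which bounds $\E(e^{|Y|};M\le1)$.

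Both $|Y|$ and $M$ are at most $\sum_j\bar y_j<\infty$. By the asymptotics of $\nu$, the integrand in $\tilde q(s)/\nu(s)$ thus tends to $1$ almost surely, uniformly in $a$. It remains to dominate it. Let $|s|\ge1$ and $\rho=|s-Y|>\max(M,1)$.

In the Student case, $\nu(s-Y)/\nu(s)\le C(|s|/\rho)^{k+d}\le C(1+\Xi)^{k+d}$, which is integrable.

In the exponential power case, concavity and $\rho\ge|y_j|$ give
\[
(|s|^\gamma-\rho^\gamma)/\gamma\le\rho^{\gamma-1}\sum_j|y_j|\le\sum_j\bar y_j^{\,\gamma}.
\]
On $\{|s|\ge1\}$, the map $s\mapsto|s|^{2\gamma-2}s$ is bounded if $\gamma\le1/2$, and H\"older of order $2\gamma-1<\gamma$ otherwise. Also, $|\log(|s|/\rho)|\le\log(1+|Y|)$ and $|Y|^\gamma\le\sum_j\bar y_j^{\,\gamma}$. Hence, for every $\delta>0$,
\[
\nu(s-Y)/\nu(s)\le C_\delta\exp\Big\{(1+\delta)\sum_j\bar y_j^{\,\gamma}\Big\}.
\]
By the exponential formula for Poisson sums, the right side is integrable if
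\[
\iint\big[\exp\{(1+\delta)t^\gamma(\bar a+|y|)^\gamma\}-1\big]\,t^{-1}e^{-t}g(y)\,dt\,dy<\infty.
\]
This holds when $(1+\delta)\gamma<1$, by the inequality $e^x-1\le xe^x$ and Young's inequality $(tx)^\gamma\le\gamma(t+x^\beta/\beta)$. Thus $\tilde q/\nu\to1$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mis}]
\emph{Step 1: the prior density.} Let $p_*=\max_jJ_j/T$. Given that the largest jump is $t$, the other jumps divided by $t$ form a Poisson process on $(0,1)$ with intensity at most $A\,du/u$. Their sum is $1/p_*-1$, so $\E p_*^{-k}<\infty$. Write $F\psi_\theta=a+p_*Z_*+Z'$, where $Z_*$ is the mark of the largest jump. The density of $F\psi_\theta$ at $y$ is $\E[p_*^{-k}g\{(y-a-Z')/p_*\}]$, a positive continuous function of $y-a$. So $w/\pi$ is positive and continuous on $\Theta$, for every $A>0$.

\emph{Step 2: reduction to $\tilde q$.} Fix a data sequence along which the sample moments and absolute moments of order at most three converge, $\max_{i\le n}|x_i|=o(n^{1/3})$, and $\bar x_n-F_0x=o(n^{-1/3})$. Almost every sequence has these properties. Then $m_n\to m$, $\Omega_n\to\Omega$ and $\eta=o(n^{-1/6})$. These statements, and all estimates in Steps 2--4, are uniform in $\theta$. Both $|m|$ and the eigenvalues of $\Omega$ are bounded away from $0$ and $\infty$.

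Let $f_S$ be the density of
\[
S=\sum_iE_i\psi_\theta(x_i)=nm_n+(n\Omega_n)^{1/2}W.
\]
By \eqref{rep}, the posterior density is proportional to $w(\theta)I_n(\theta)$, where
\[
I_n(\theta)=\E f_S(-Y)=\E\tilde q(-S)+\E\{f_S(-Y);\,M\le1\}.
\]
The last term is $o(\exp(-Kn^{2/3}))$ for every $K$. Indeed, the event $|Y|\ge n|m_n|/2$ contributes at most $Ce^{-cn}$ by Lemma \ref{lem:jump}. On its complement, the argument of $f$ has norm at least $c\sqrt n$, and Theorem \ref{thm:dens}(ii) applies with $L$ equal to any fixed multiple of $n^{1/6}$.

\emph{Step 3: the Student case.} By Theorem \ref{thm:dens}(ii), $P(|W|>n^{1/6})$ decays faster than any power of $n$. On the complementary event, $S/n\to m$ uniformly. Since $\tilde q$ is bounded, \eqref{qs} gives $n^{k+d}I_n\to c_0|m|^{-k-d}$ uniformly on $\Theta$. This proves (i).

\emph{Step 4: an expansion in the exponential power case.} Let $U_n$ and $b_n$ be defined as $U$ and $b$, with $m_n$ and $\Omega_n$ in place of $m$ and $\Omega$. We claim that, for a positive continuous function $c_1$,
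\begin{equation}\label{expn}
I_n(\theta)=\{c_1(\theta)+o(1)\}\,n^{-\gamma(k+1/2)}\exp\{-n^\gamma U_n(\theta)+n^{2\gamma-1}b_n(\theta)\}.
\end{equation}
The right side is at least $\exp(-n^\gamma U_n-Cn^{1/3})$, so the remainder in Step 2 is negligible.

We first discard large values of $W$. By Lemma \ref{lem:jump}, $\tilde q(s)\le C\exp(-|s|^\gamma/\gamma+C|s|^{1/3})$ for all $s$. With $s_n=nm_n$, we have
\[
|s_n|^\gamma-|S|^\gamma\le|s_n|^{\gamma-1}|S-s_n|,\qquad|S|^{1/3}\le|s_n|^{1/3}+|s_n|^{-2/3}|S-s_n|.
\]
It follows that
\[
\tilde q(-S)\le\exp(-n^\gamma U_n+C_1n^{1/3}+C_1n^{1/6}|W|).
\]
Theorem \ref{thm:dens}(ii) with $L=(C_1+1)n^{1/6}$ then gives
\[
\E\{\tilde q(-S);\,|W|>Kn^{1/6}\}\le\exp\{-n^\gamma U_n+(C_2-K/2)n^{1/3}\},
\]
where $C_2$ does not depend on $K$. This is negligible for a large fixed $K$.

Now put
\[
\varphi(s)=|s|^\gamma/\gamma+|s|^{2\gamma-2}a^Ts,\qquad\lambda=-(n\Omega_n)^{1/2}\nabla\varphi(s_n).
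\]
Call a sequence of functions of $\theta$ \emph{regular} if it converges uniformly to a continuous function. By homogeneity,
\begin{equation}\label{grad}
\nabla\varphi(s_n)=n^{\gamma-1}|m_n|^{\gamma-2}m_n+n^{2\gamma-2}\rho_n,
\end{equation}
with $\rho_n$ regular. Since $\gamma\le2/3$, the sequences $n^{-1/6}\lambda$ and $V_n=n^{4/3}\Omega_n^{1/2}\nabla^2\varphi(s_n)\Omega_n^{1/2}$ are regular. Enlarge $K$ so that $K>1+\sup|n^{-1/6}\lambda|$ for large $n$. On $\{|W|\le Kn^{1/6}\}$ we have $|S-s_n|\le Cn^{2/3}$, and Taylor's formula gives
\[
\varphi(S)=\varphi(s_n)-\lambda^TW+\tfrac12n^{-1/3}W^TV_nW+O(n^{\gamma-1}).
\]

Change the measure by the density $\exp\{\lambda^TW-\kappa(\lambda)\}$, which is possible because $\eta|\lambda|\to0$. Under the new measure, the $E_i$ are independent exponentials with means $(1-\lambda^Tv_i)^{-1}$. So $W$ has mean $\lambda+O(\eta|\lambda|^2)=\lambda+o(n^{1/6})$ and covariance matrix at most $4I$. Therefore $n^{-1/6}(W-\lambda)\to0$ in probability under the new measure. The quadratic term is bounded on $\{|W|\le Kn^{1/6}\}$, so \eqref{qe} yields
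\[
\E\{\tilde q(-S);\,|W|\le Kn^{1/6}\}=\{c_2(\theta)+o(1)\}\,n^{-\gamma(k+1/2)}\exp\{-\varphi(s_n)+\kappa(\lambda)\},
\]
with $c_2$ positive and continuous.

Finally, $\lambda^Tv_i=-\nabla\varphi(s_n)^T\psi_\theta(x_i)$. By \eqref{grad} and the convergence of the third sample moments, $\sum_i(\lambda^Tv_i)^3$ is regular and $\sum_i|\lambda^Tv_i|^3=O(n^{3\gamma-2})=O(1)$. Since $\max_i|\lambda^Tv_i|\to0$, \eqref{kappa} shows that $\kappa(\lambda)-|\lambda|^2/2$ is regular. By \eqref{grad} again,
\[
|\lambda|^2-n^{2\gamma-1}|m_n|^{2\gamma-4}m_n^T\Omega_nm_n
\]
is regular. Together with $\varphi(s_n)=n^\gamma U_n+n^{2\gamma-1}|m_n|^{2\gamma-2}a^Tm_n$, this proves \eqref{expn}.

\emph{Step 5: the normal limit.} Near $\theta_*$, we have $U_n\to U$ in $C^2$ and $b_n\to b$ in $C^1$. Also, $\nabla U_n(\theta_*)=O(|\bar x_n-F_0x|)=o(n^{-\gamma/2})$. Put $\theta=\theta_*+n^{-\gamma/2}u$ and
\[
r_n(u)=-n^\gamma\{U_n(\theta)-U_n(\theta_*)\}+n^{2\gamma-1}\{b_n(\theta)-b_n(\theta_*)\}.
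\]
The exponent $2\gamma-1-\gamma/2$ is negative for $\beta<2$ and zero for $\beta=2$. So, for each $u$,
\[
r_n(u)\to-\tfrac12u^TH_*u+I(\beta=2)\,u^T\nabla b(\theta_*).
\]
For $\theta$ in a small fixed neighborhood of $\theta_*$, $w$ is bounded and $r_n(u)\le-c|u|^2+C|u|$. Outside this neighborhood, $r_n\le-cn^\gamma$ for large $n$, and the integral of $we^{r_n}$ in $u$ is at most $n^{p\gamma/2}e^{-cn^\gamma}\int w\to0$.

By \eqref{expn}, the posterior density of $u$ is proportional to $w(\theta)\{c_1(\theta)+o(1)\}e^{r_n(u)}$. By dominated convergence, this function converges in $L^1(\R^p)$ to a positive multiple of the normal density stated in (ii). Normalizing finishes the proof.
\end{proof}

\end{document}
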